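# Asymptotically optimal regret in weakly communicating Markov decision processes with unknown state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically optimal regret of average reward Markov decision processes that are only weakly communicating and whose finite state space may be unknown. Rewards may be arbitrary distributions on $[0,1]$ or belong to an exponential family, and each transition law may be restricted to an arbitrary set. We prove a lower bound $K(M)\log T$, with $K(M)\in[0,\infty]$, and match it with a single algorithm. If $K(M)$ is finite, its regret is at most $K(M)\log T+O(\log^{3/4}(T)(\log\log T)^3)$. If $K(M)$ is infinite, which is the typical case when the state space is unknown, its regret is below any prescribed super-logarithmic rate. On convex spaces, including those of Boone (2025), and for $0<K(M)<\infty$, its regret eventually falls *below* $K(M)\log T$ by any prescribed amount $o(\log T)$.

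## 1 Introduction

A learner is dropped into a Markov decision process that it has never seen, and it stays there forever. It does not know the rewards or the transitions. It may not even know which states exist, or which of them can be reached. Its performance after $T$ steps is measured by the **regret**

$$\mathrm{Reg}(T;M):=\mathbb E\Big[Tg^*-\sum_{t=1}^T R_t\Big],\tag{1}$$

where $g^*$ is the optimal gain of the hidden model $M$ and $R_t$ is the reward at time $t$.

We study (1) for fixed $M$ as $T\to\infty$, in the tradition of Lai and Robbins (1985). Optimal algorithms are known under recurrence assumptions (Graves and Lai, 1997; Burnetas and Katehakis, 1997; Ok et al., 2018; Pesquerel and Maillard, 2022) and for episodic problems with a unique optimal policy (Dong and Ma, 2022). For communicating models, Boone and Maillard (2025) proved a lower bound with a constant $K(M)$. Boone (2025) then showed that his algorithm `ECoE*` satisfies

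$$\mathrm{Reg}(T;M)\le K(M)\log T+o(\log T).\tag{2}$$

His theorem requires a communicating model, a known state space, Bernoulli rewards, and transition laws that are each either known or unconstrained. He leaves open exponential family rewards, weak communication and unknown state spaces.

For weakly communicating models, Fruit et al. (2018) obtain regret $\tilde O(\sqrt T)$ and show that logarithmic regret is incompatible with a polynomial burn-in. Barely super-logarithmic rates are known to arise in some bandit problems (Ashutosh et al., 2021; Hira et al., 2026).

In this paper, we remove the four restrictions together and strengthen the conclusion of (2), see Theorem 6. The error term becomes explicit, and it becomes negative in Boone's setting whenever $K(M)>0$. We also answer his question on unknown state spaces: the optimal rate is then $\omega(\log T)$, and every such rate is achievable (Corollary 7).

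## 2 Preliminaries

**General notations.** We write $\mu\cdot\phi:=\sum_z\mu(z)\phi(z)$. The mean of a law $\nu$ on $\mathbb R$ is $m(\nu)$. Constants in $O(\cdot)$, constants $c>0$ and the thresholds behind "large enough" may depend on the true model, the ambient space and the tuning of the algorithm, and on nothing else.

### 2.1 Markov decision processes in average reward

Fix a countable set $\mathbb S$ of possible states, each with a finite non-empty set of actions. For $S\subseteq\mathbb S$, let $\mathcal Z_S$ be the set of state-action pairs with state in $S$.

A **model** $M$ consists of a finite set $\mathcal S(M)\subseteq\mathbb S$ and, for each $z\in\mathcal Z_{\mathcal S(M)}$, a reward law $\nu(z)$ with mean $r(z)$ and a transition law $p(z)$ on $\mathcal S(M)$. Playing $Z_t=(S_t,A_t)=z$ produces $(R_t,S_{t+1})\sim M(z):=\nu(z)\otimes p(z)$. For two models containing $z$, put

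$$\mathrm{KL}_z(M\|M'):=\mathrm{KL}(M(z)\|M'(z)),\qquad d_z(M,M'):=\max\{|r(z)-r'(z)|,\|p(z)-p'(z)\|_\infty\}.$$

A set of states is **closed** if no action leaves it. The model is **weakly communicating** if it has a closed set $\mathcal C$, its **core**, such that the states of $\mathcal C$ are reachable from one another and all other states are transient under every stationary policy. It is **communicating** if $\mathcal C=\mathcal S(M)$. The core is the only recurrent class of the uniform policy, so every non-empty closed set contains it.

### 2.2 Classes, optimal pairs and gaps

A **class** is a non-empty set $Y$ of pairs, with at most one pair per state, whose set of states $\mathcal S(Y)$ is closed and irreducible under $(p(z))_{z\in Y}$. Classes lie in $\mathcal Z_{\mathcal C}$ and depend only on the supports of $p$. Let $\mu_Y$ be the stationary law on $Y$ and $g_Y:=\mu_Y\cdot r$. The optimal gain is $g^*=\max_Yg_Y$.

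We write $\mathcal Y^*$ for the set of classes of gain $g^*$, and $\mathcal Z^*$ for their union, the **optimal pairs**. The **gain gap** $\Delta_g>0$ is the least positive value of $g^*-g_Y$, or $1$ if there is none. The policy $\pi_Y$ follows $Y$ on $\mathcal S(Y)$ and plays uniformly elsewhere.

For a non-negative vector $\mu$ on pairs, define

$$\mathrm{div}_p\mu(s):=\sum_a\mu(s,a)-\sum_z\mu(z)p(s|z),\qquad \mathrm{cost}(\mu):=\mu\cdot(g^*-r).$$

The measure $\mu$ is **invariant** if $\mathrm{div}_p\mu=0$. The following facts are standard, and Appendix A.1 recalls their proofs.

**Lemma 1.** *Let $M$ be weakly communicating.*

1. *Every invariant measure is a non-negative combination of the $\mu_Y$.*
2. *There is a vector $h$ whose **gaps** $\Delta(s,a):=g^*+h(s)-r(s,a)-p(s,a)h$ vanish on $\mathcal Z^*$ and are positive elsewhere. Moreover, $\mu\cdot\Delta=\mathrm{cost}(\mu)+h\cdot\mathrm{div}_p\mu$ for all $\mu$, and $\mathrm{Reg}(T;M)=\mathbb E\sum_{t\le T}\Delta(Z_t)+O(1)$.*
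3. *Changing $r$ and $p$ on a class $Y$ by at most $\xi$ per entry, without changing supports, changes $g_Y$ by $O(\xi)$.*

We fix two invariant measures. The first is a multiple $u$ of the stationary law of the uniform policy, with $u\ge1$ on $\mathcal Z_{\mathcal C}$. The second is a combination $v$ of the optimal $\mu_Y$, with $v\ge1$ on $\mathcal Z^*$. Note that $\mathrm{cost}(v)=0$.

## 3 The regret lower bound without the communicating assumption

The learner knows an **ambient space** $\mathcal M$ of weakly communicating models, whose state sets may differ. It is **consistent** if its regret is $o(T^a)$ for every $a>0$, every $M\in\mathcal M$ and every initial state.

**Definition 1 (Confusing set).** The set $\mathrm{Cnf}(M)$ consists of the $M^\dagger\in\mathcal M$ such that $\mathcal S(M^\dagger)\supseteq\mathcal C$, $\mathrm{KL}_z(M\|M^\dagger)<\infty$ on $\mathcal Z_{\mathcal C}$, $M^\dagger=M$ on $\mathcal Z^*$, and $g^*(M^\dagger)>g^*(M)$. With $\inf\emptyset=\infty$, let

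$$K(M):=\inf\Big\{\mathrm{cost}(\mu):\ \mu\text{ invariant},\ \sum_{z\in\mathcal Z_{\mathcal C}}\mu(z)\mathrm{KL}_z(M\|M^\dagger)\ge1\ \text{ for all }M^\dagger\in\mathrm{Cnf}(M)\Big\}.\tag{3}$$

In the setting of Boone (2025), this is his constant. He asks that $M$ and $M^\dagger$ share no gain optimal policy, and shows in his Appendix B.2 that this amounts to $g^*(M^\dagger)>g^*(M)$.

**Theorem 2 (Lower bound).** *For every consistent learner, every $M\in\mathcal M$ and every initial state in the core, $\liminf_T\mathrm{Reg}(T;M)/\log T\ge K(M)$. If $K(M)<\infty$, the infimum (3) is attained at some $\mu^*$.*

The proof, in Appendix A.2, extends that of Boone and Maillard (2025). The new feature is that a confusing model may leak into states that the learner never sees. Fruit et al. (2018) use such a leak in their hard instance. It affects almost every model.

**Proposition 3.** *Consider Bernoulli rewards with means in $(0,1)$. Let $\mathcal M$ be one of the following:*

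- *all communicating models, or all weakly communicating models, on finite subsets of an infinite $\mathbb S$;*
- *all weakly communicating models with $\mathcal S(M)=\mathbb S$, for a finite $\mathbb S$.*

*If $\mathcal C\ne\mathbb S$ and $\mathcal Z^*\ne\mathcal Z_{\mathcal C}$, then $K(M)=\infty$.*

*Proof.* Pick $z_0\in\mathcal Z_{\mathcal C}\setminus\mathcal Z^*$, $s^\dagger\notin\mathcal C$ and $r^\dagger\in(g^*,1)$. Let $M^\dagger$ agree with $M$ on $\mathcal Z_{\mathcal C}$, except that $z_0$ leads to $s^\dagger$ with probability $\delta$ and follows $p(z_0)$ otherwise. At $s^\dagger$, every action has mean reward $r^\dagger$, returns to $\mathcal C$ with probability $\delta^2$, and otherwise stays. This model is communicating on $\mathcal C\cup\{s^\dagger\}$. If further states are required, send them to $\mathcal C$ in one step.

The uniform policy spends a fraction $1-O(\delta)$ of its time at $s^\dagger$, so $M^\dagger$ is confusing for small $\delta$. Its constraint in (3) is $\mu(z_0)\log\frac1{1-\delta}\ge1$. No $\mu$ satisfies this for all small $\delta$. ∎

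The case $\mathcal Z^*=\mathcal Z_{\mathcal C}$ is trivial: by Lemma 1, every learner started in the core has bounded regret.

## 4 Structure of the ambient space

### 4.1 Measuring evidence through features

Our algorithm compares averages of features of its observations. For a feature map $G$ with values in $\mathbb R^d$, a law $q$, a point $x\in\mathbb R^d$ and a tolerance $\eta>0$, define

$$J_\eta(x,q):=\sup_{\theta\in\mathbb R^d}\big\{\theta\cdot x-\eta\|\theta\|_1-\log\mathbb E_qe^{\theta\cdot G}\big\}\in[0,\infty].$$

If $\bar G_n$ is the average of $G$ over $n$ independent samples of $q$, Markov's inequality gives

$$\mathbb P(\|\bar G_n-x\|_\infty\le\eta)\le e^{-nJ_\eta(x,q)}.\tag{4}$$

The definition also shows that $J$ is additive over independent blocks of features, and that

$$\|\hat x-x\|_\infty\le\eta\quad\Longrightarrow\quad J_{2\eta}(\hat x,q)\ge J_{3\eta}(x,q).\tag{5}$$

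**Definition 2 (Regular rewards).** A family $\mathcal R$ of laws on $\mathbb R$ is **regular** if it has measurable feature maps $F_\eta$, for $\eta\in(0,\frac12)$, with $O(1/\eta)$ coordinates, the first being the reward itself, such that the following holds. Every $\nu\in\mathcal R$ has a constant $c_\nu$ such that, for all small $\eta$ and with $\rho_\nu:=c_\nu\eta\log(1/\eta)$:

- **(R1)** every coordinate satisfies $\mathbb E_\nu\exp(|F_{\eta,i}|/c_\nu)\le2$;
- **(R2)** $\min\{1,|m(\nu')-m(\nu)|^2\}\le c_\nu\mathrm{KL}(\nu\|\nu')$ for all $\nu'\in\mathcal R$;
- **(R3)** for all $\nu'\in\mathcal R$, some $\tilde\nu\in\mathcal R$ satisfies $|m(\tilde\nu)-m(\nu')|\le\rho_\nu$ and
$$J_{3\eta}(\mathbb E_\nu F_\eta,\nu')\ge(1-\rho_\nu)\mathrm{KL}(\nu\|\tilde\nu)-\rho_\nu.$$

**Proposition 4.** *The following families are regular:*

1. *any set of laws on a fixed finite subset of $\mathbb R$;*
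2. *any subset of a minimal exponential family with open natural parameter space, provided each member satisfies $\mathbb E e^{a|R|}<\infty$ for some $a>0$;*
3. *the set of all laws on $[0,1]$.*

The proof is in Appendix B. The second item covers Gaussian rewards of unknown variance, as well as Poisson, Gamma and Beta rewards.

### 4.2 Locally product spaces

For each pair $z$, fix a regular family $\mathcal R_z$ and an arbitrary set $\mathcal P_z$ of transition laws. A model is **admissible** if $\nu(z)\in\mathcal R_z$ and $p(z)\in\mathcal P_z$ at each of its pairs. An **$\epsilon$-neighbor** of $M$ is an admissible model $M'$ with the same states and transition supports as $M$, and with $\max_zd_z(M,M')\le\epsilon$.

**Assumption 1.** The space $\mathcal M$ consists of admissible weakly communicating models. For each $M\in\mathcal M$, there is $\epsilon>0$ such that $\mathcal M$ contains all $\epsilon$-neighbors of $M$.

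This holds whenever the membership of an admissible model depends only on its states and transition supports. If in addition all $\mathcal R_z$ and $\mathcal P_z$ are convex sets of laws, we say that $\mathcal M$ is **convex**. The spaces of Proposition 3 are convex. So are those of Boone (2025), restricted to their communicating or weakly communicating members. Assumption 1 also allows strict inequalities that couple the pairs, such as a strict bound on the diameter.

**Proposition 5.** *Under Assumption 1, $K(M)<\infty$ in each of the following cases:*

1. *$\mathcal C=\mathbb S$, that is, $M$ is communicating on a known state space;*
2. *the positive transition probabilities of all models in $\mathcal M$ have a common positive lower bound.*

The proof is in Appendix A.3.

## 5 `GRE`, an algorithm with asymptotically optimal regret

### 5.1 Overview of `GRE`

`GRE` stands for Guess, Replicate, Exploit. In each epoch, it guesses the model from fresh data. It then runs the cheapest experiment that would be unlikely to reproduce those data if the guessed optimal classes were wrong. Finally, it exploits for a time that is exponential in the evidence accumulated so far.

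The pattern of estimating, testing under a capped allocation and committing is that of Lattimore and Szepesvári (2017) and Dong and Ma (2022). Ignoring small transition probabilities comes from Fruit et al. (2018), and sampling by quotas is studied by Tarbouriech et al. (2021). In bandits, tests that are only eventually valid are linked to optimal regret in arXiv:2612.15875.

Our experiment only has to reject models in which a guessed class is wrong *by a margin*. This margin absorbs the discontinuities of $K$, so it replaces the leveling, uniformization and convexification used by `ECoE*`.

Let $\mathcal M_\epsilon$ be the set of $M'\in\mathcal M$ whose positive transition probabilities are all at least $\epsilon$ and whose $\epsilon$-neighbors all lie in $\mathcal M$. Each model of $\mathcal M$ belongs to $\mathcal M_\epsilon$ for all small $\epsilon$.

**Algorithm `GRE`.** For $k=3,4,\dots$, run the following epoch, with $\eta:=\log(k)/k$, a margin $\epsilon:=\epsilon_k$ and a cap $B:=\epsilon^{-3}$. To **abstain** means to go directly to Step 4.

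**Step 1 (Guess).** Play uniformly for $2k^2$ steps and keep the last $k^2$ transitions. Let $\hat{\mathcal C}$ be the set of states occurring in them. Abstain unless they contain every pair of $\mathcal Z_{\hat{\mathcal C}}$ and their empirical kernel $\hat p$ is communicating.

The features of an observation $(R,S')$ at $z$ are the reward features $F_\eta(R)$ of $\mathcal R_z$ and the indicators $(\mathbf 1\{S'=s\})_{s\in\hat{\mathcal C}}$. Let $\hat x(z)$ be their empirical average, with the reward features rounded to the nearest multiple of $\eta$. Its first coordinate is denoted $\hat r(z)$. Let $\hat g$ be the optimal gain of $(\hat r,\hat p)$, and let $\hat{\mathcal Y}$ be the set of its classes with gain at least $\hat g-\epsilon$.

**Step 2 (Plan).** A **rival** is a model $M'\in\mathcal M_\epsilon$ with $\mathcal S(M')\supseteq\hat{\mathcal C}$ such that some $Y\in\hat{\mathcal Y}$ either is not a class of $M'$ or has $g_Y(M')<g^*(M')-\epsilon$. Over vectors $\mu$ on $\mathcal Z_{\hat{\mathcal C}}$, solve

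$$\min\ \mu\cdot(\hat g-\hat r)\quad\text{s.t.}\quad
\begin{cases}\mu\ge1/k,\quad\|\mu\|_1\le B,\quad\|\mathrm{div}_{\hat p}\mu\|_\infty\le B\eta,\\ \sum_z\mu(z)J_{2\eta}(\hat x(z),M'(z))\ge1\ \text{ for every rival }M'.\end{cases}\tag{6}$$

Abstain if (6) is infeasible. Otherwise, set the **quotas** $n(z):=\lceil k^3\mu(z)\rceil$.

**Step 3 (Replicate).** Repeat the following until all quotas are filled. If the current state has a pair with an unfilled quota, play the first such pair and record the observation. Otherwise, play uniformly and record nothing. Abstain if the state leaves $\hat{\mathcal C}$.

**Accept** if, for every $z$, the recorded feature average is within $2\eta$ of $\hat x(z)$ in sup norm. In that case, add $k^3-k$ to the **score** of each $Y\in\hat{\mathcal Y}$. Scores are initially zero.

**Step 4 (Exploit).** If some score is positive, take a set $Y$ with the largest score $W$ and play $\pi_Y$ for $\lfloor e^{W-k}\rfloor$ steps.

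The feasible set of (6) is compact, since each rival imposes either a closed half-space or no constraint. Step 1 has countably many outcomes, so any fixed choice of minimizers and tie-breaks is measurable. Like `ECoE*`, the algorithm uses an optimization oracle.

### 5.2 The choice of the margin

Fix any $f:\mathbb N\to(0,\infty)$ with $f(T)\to\infty$, however slowly. Put $k_T:=\lceil(4\log T)^{1/4}\rceil$ and

$$\epsilon_k^{-3}:=\max\Big\{1,\ \min\Big\{\log k,\ \inf_{T:\,k_T\ge k}\sqrt{f(T)}\Big\}\Big\}.\tag{7}$$

Then $\epsilon_k$ is non-increasing and tends to $0$. Also $B\le\log k$, and $\epsilon_{k_T}^{-3}\le\sqrt{f(T)}$ for large $T$.

### 5.3 The regret guarantees of `GRE`

**Theorem 6 (Asymptotic optimality).** *Let $\mathcal M$ satisfy Assumption 1, and tune `GRE` by (7). For every $M\in\mathcal M$ and every initial state:*

1. *If $K(M)<\infty$, then*
$$\mathrm{Reg}(T;M)\le K(M)\log T+O\big(\log^{3/4}(T)(\log\log T)^3\big).$$
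2. *If $\mathcal M$ is convex and $0<K(M)<\infty$, then for all large $T$,*
$$\mathrm{Reg}(T;M)\le K(M)\log T-\frac{\log T}{f(T)}.$$
3. *Whatever the value of $K(M)$, $\mathrm{Reg}(T;M)\le f(T)\log T$ for all large $T$.*

The proof is in Appendix C. Assertion 1 contains the main theorem of Boone (2025).

By Theorem 2, the other two assertions are sharp. In assertion 2, $1/f$ cannot be replaced by a positive constant. In assertion 3, when $K(M)=\infty$, $f$ cannot be replaced by a constant.

Assertion 2 shows that consistency alone implies no second-order lower bound on convex spaces. This is a superefficiency effect in the sense of Hodges, and the time at which it starts is not uniform in $M$. It does not contradict the second-order bandit bounds of Garivier et al. (2019), which assume uniform guarantees.

Combining Theorems 2 and 6 with Propositions 3 and 5 answers Boone's question.

**Corollary 7.** *On each space of Proposition 3, every consistent learner has regret $\omega(\log T)$ from the core of every model with $\mathcal C\ne\mathbb S$ and $\mathcal Z^*\ne\mathcal Z_{\mathcal C}$. Conversely, `GRE` achieves any prescribed rate $\omega(\log T)$ on the whole space.*

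*If the state space is known, the same algorithm attains the optimal finite constant on every communicating model. If instead a positive lower bound on the positive transition probabilities is known, `GRE` attains the optimal finite constant on every model, with no bound on the number of states.*

## 6 Open directions and future research

**Tractable algorithms.** `GRE` solves (6) only $O(\log^{1/4}T)$ times in expectation, but we give no efficient method for solving it. We also do not claim that the exponent $3/4$ is optimal.

**More general settings.** Theorem 2 concerns initial states in the core, and hence the worst initial state. A transient start may reveal extra information about a structured space. Closed constraints that couple the pairs, such as a bound on the bias span, are not covered by Assumption 1.

## Appendix A. Additional results on Markov decision processes

### A.1 Proof of Lemma 1

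**(1)** If $\mu\neq0$ is invariant, its supported pairs lead only to states that carry mass. Keep one supported pair at each such state. The resulting chain has a recurrent class $Y$. Subtract the largest possible multiple of $\mu_Y$ and induct on the size of the support.

**(2)** Consider the linear program maximizing $\mu\cdot r$ over invariant probability measures. By (1), its value is $g^*$ and the supports of its optimizers have union $\mathcal Z^*$. Its optimal dual slacks have the form $\Delta\ge0$. By strict complementarity (Goldman and Tucker, 1956), some optimal dual solution has positive slack at exactly the coordinates that vanish in all primal optimizers. The two identities follow by summation and telescoping.

**(3)** Let $h_Y$ solve the Poisson equation $r(s,a)=g_Y+h_Y(s)-p(s,a)h_Y$ on $Y$. Integrating against the perturbed stationary law $\mu'_Y$ gives

$$g'_Y-g_Y=\mu'_Y\cdot\big(r'-r+(p'-p)h_Y\big)=O(\xi).\qquad∎$$

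### A.2 Proof of Theorem 2

Let $n_T$ be the expected visit counts up to time $T$ under $M$. They are supported on $\mathcal Z_{\mathcal C}$.

**STEP 1: Information.** Fix $M^\dagger\in\mathrm{Cnf}(M)$; constants in this step may depend on it. Let $h^\dagger,\Delta^\dagger$ be given by Lemma 1. Put $\gamma:=g^*(M^\dagger)-g^*>0$, $\phi:=h^\dagger-h$ on $\mathcal C$, and $V:=\sum_{t\le T}\Delta^\dagger(Z_t)\ge0$.

On $\mathcal Z^*$, we have $\Delta^\dagger(s,a)=\gamma+\phi(s)-p(s,a)\phi$. Hence, under $M$,

$$V\ge\gamma T+\sum_{t\le T}\big(\phi(S_t)-p(Z_t)\phi\big)-O(Q),$$

where $Q$ counts the plays outside $\mathcal Z^*$. Consistency and Lemma 1 give $\mathbb EQ=o(T)$. Up to a bounded term, the middle sum is a martingale with bounded increments. So the event $E:=\{V\ge\gamma T/2\}$ has probability tending to $1$ under $M$.

Under $M^\dagger$, consistency and Markov's inequality give $\mathbb P^\dagger(E)=o(T^{a-1})$ for every $a>0$. The chain rule and the data processing inequality for KL now yield

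$$\sum_zn_T(z)\mathrm{KL}_z(M\|M^\dagger)\ge\mathbb P(E)\log\frac1{\mathbb P^\dagger(E)}-\log2\ge(1-o(1))\log T.\tag{8}$$

**STEP 2: Navigation.** After time $T$, play uniformly until the initial state is reached again. The expected counts of this closed walk form an invariant measure that dominates $n_T$ and has cost $\mathrm{Reg}(T;M)+O(1)$.

Decompose this measure by Lemma 1 and delete the optimal classes. The resulting invariant measure $\mu_T$ has the same cost, still dominates $n_T$ outside $\mathcal Z^*$, and satisfies $\|\mu_T\|_1\le\mathrm{cost}(\mu_T)/\Delta_g$.

Suppose that $\mathrm{Reg}(T;M)/\log T\to\ell<\infty$ along a subsequence. Then $\mu_T/\log T$ has a limit point of cost $\ell$. The divergences in (8) are finite and vanish on $\mathcal Z^*$, so this limit point is feasible in (3). Thus $K(M)\le\ell$.

The same deletion makes a minimizing sequence of (3) bounded. The feasible set is closed, so $\mu^*$ exists. ∎

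### A.3 Proof of Proposition 5

It suffices to bound $\max_{z\in\mathcal Z_{\mathcal C}}\mathrm{KL}_z(M\|M^\dagger)$ away from zero over $\mathrm{Cnf}(M)$, since a multiple of $u$ is then feasible.

Suppose that this maximum is small. By (R2) and Pinsker's inequality, $d_z(M,M^\dagger)$ is small on $\mathcal Z_{\mathcal C}$. Under either hypothesis, $\mathcal C$ is then closed in $M^\dagger$, so it contains the core of $M^\dagger$.

The quantity $g^*+h(s)-r^\dagger(s,a)-p^\dagger(s,a)h$ vanishes on $\mathcal Z^*$. On the rest of $\mathcal Z_{\mathcal C}$, it is close to $\Delta(s,a)$ and therefore positive. Integrating it over an optimal class of $M^\dagger$ gives $g^*(M^\dagger)\le g^*$, a contradiction. ∎

## Appendix B. Regular reward families

We begin with a bound that also applies to transition laws.

**Lemma B.1.** *Let $q$ be finitely supported, and let the features $G$ include the indicators of its atoms. There is a constant $c_q$ such that, for all small $\eta$ and every law $q'$,*

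$$J_{3\eta}(\mathbb E_qG,q')\ge(1-c_q\eta)\mathrm{KL}(q\|q')-c_q\eta\log(1/\eta).$$

*Proof.* Let $i$ range over the atoms of $q$, and take $3\eta<\min_iq_i$. If some $q'_i=0$, letting $\theta_i\to\infty$ gives $J=\infty$.

Otherwise, take $\theta_i=\log(q_i/(\eta q'_i))$ and set the other coordinates to zero. Then $\theta\cdot\mathbb E_qG=\mathrm{KL}(q\|q')+\log(1/\eta)$ and $\mathbb E_{q'}e^{\theta\cdot G}\le1+1/\eta$. Therefore

$$J_{3\eta}(\mathbb E_qG,q')\ge\mathrm{KL}(q\|q')-\eta-3\eta\|\theta\|_1.$$

Since $\sum_iq_i\log(1/q'_i)=\mathrm{KL}(q\|q')+O(1)$, we have $\|\theta\|_1=O(\mathrm{KL}(q\|q')+\log(1/\eta))$. ∎

*Proof of Proposition 4.* In cases 1 and 3, the features below are bounded, which gives (R1), and Pinsker's inequality gives (R2).

**Case 1.** Use the reward and the indicators of its possible values. Lemma B.1 gives (R3) with $\tilde\nu=\nu'$.

**Case 2.** Write the densities as $\exp(\vartheta\cdot F-\Phi(\vartheta))$, and use the reward and $F$ as features. Condition (R1) follows from the moment hypothesis and the openness of the parameter space.

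Let $\nu,\nu'$ have parameters $\vartheta,\vartheta'$, and put $\delta:=\|\vartheta-\vartheta'\|_1$. As a function of $\vartheta'$, $\mathrm{KL}(\nu\|\nu')$ is convex, vanishes at its minimizer $\vartheta$, and has a positive definite Hessian there. Hence

$$\mathrm{KL}(\nu\|\nu')\ge c\min\{\delta,\delta^2\}.$$

For small $\delta$, the Cauchy–Schwarz inequality gives

$$|m(\nu')-m(\nu)|^2\le\mathrm{Var}(\nu)\big(e^{\Phi(2\vartheta'-\vartheta)-2\Phi(\vartheta')+\Phi(\vartheta)}-1\big)=O(\delta^2).$$

These two bounds prove (R2). Taking $\theta=(0,\vartheta-\vartheta')$ gives $J_{3\eta}\ge\mathrm{KL}(\nu\|\nu')-3\eta\delta$. Since $\delta\le1+\mathrm{KL}(\nu\|\nu')/c$, (R3) holds with $\tilde\nu=\nu'$.

**Case 3.** Let $n:=\lceil1/\eta\rceil$. Use the features $x$, $\mathbf 1\{x\ge i/n\}$ and $\mathbf 1\{1-x\ge i/n\}$ for $1\le i\le n$.

If $|m(\nu')-m(\nu)|\le2/n$, take $\tilde\nu=\nu$. Otherwise, by symmetry, assume that $y:=m(\nu')-2/n>m(\nu)$. The duality theorem of Honda and Takemura (2010) states that, over laws on $[0,1]$,

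$$\mathcal K:=\inf_{m(\tilde\nu)\ge y}\mathrm{KL}(\nu\|\tilde\nu)=\max_{0\le\lambda\le1/(1-y)}\int\log(1-\lambda(x-y))\,d\nu(x).$$

Choose $\tilde\nu$ within $\eta$ of the infimum. Mixing it with $\nu$ does not increase the divergence, so we may assume $m(\tilde\nu)=y$. For a maximizing $\lambda$, set

$$\psi(x):=1-\lambda\big(\lfloor nx\rfloor/n-y-1/n\big)\ \ge\ 1-\lambda(x-y)+\lambda/n.$$

The function $\psi$ is positive and non-increasing, with $\mathbb E_{\nu'}\psi\le1$ and $\mathbb E_\nu\log\psi\ge\mathcal K$. Also $\psi(0)-\psi(1)=\lambda\le n\psi(1)$.

It follows that $\log\psi=\log\psi(0)+\theta\cdot F_\eta$ for some $\theta$ with $\|\theta\|_1=\log(\psi(0)/\psi(1))\le\log(1+n)$. This $\theta$ gives $J_{3\eta}\ge\mathcal K-3\eta\log(1+n)$, which proves (R3). ∎

## Appendix C. Regret analysis of `GRE`

Fix the true model $M\in\mathcal M$. In epoch $k$, we use the auxiliary scales

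$$b:=\epsilon^{-5/2},\qquad\xi:=b^{-1/2},\qquad\rho:=\log^2(k)/k.$$

They satisfy $b=o(B)$, $\xi=o(\epsilon)$, $\eta\log(1/\eta)\le\rho=o(\xi)$ and $B\rho\le\log^3(k)/k$. Bounds concerning one epoch hold conditionally on the history at its start, uniformly over that history.

**Outline.** Section C.1 bounds the cost of filling quotas, and Section C.2 controls the guess. Section C.3 turns rivals into confusing models. Section C.4 deduces the value of (6), and Section C.5 summarizes one epoch. Section C.6 sums over epochs.

### C.1 The cost of filling quotas

**Lemma C.1.** *Let $\tau$ be the duration of Step 3 and $U$ its number of unrecorded plays. Given the history at the start of that step, $\mathbb E\tau=O(\|n\|_1)$. If $\hat{\mathcal C}=\mathcal C$, then*

$$\mathbb EU=O\big(\|\mathrm{div}_pn\|_\infty+\sqrt{\|n\|_1}\big).$$

*Proof.* The kernel $\hat p$ is communicating, and all its transitions are possible in $M$. So uniform play reaches any given state of $\hat{\mathcal C}$ from any other within $|\mathcal S(M)|$ steps with probability at least $c$. Each run of consecutive unrecorded plays therefore has expected length $O(1)$. There are at most $\|n\|_1$ runs, which proves the first claim.

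Now let $\hat{\mathcal C}=\mathcal C$. This set is closed, so all quotas get filled. For $y\in\mathcal C$, let $H_y(s)$ be the expected number of uniform plays needed to reach $y$ from $s$.

Given the history up to $S_t$, the expected increment of $H_y(S_t)$ is $p(s,a)H_y-H_y(s)$ at a recorded play of $(s,a)$. It is $-1$ at an unrecorded play outside $y$. Let $N_y$ be the sum, over Step 3, of the increments minus these conditional expectations. It is a stopped martingale with bounded increments, so $\mathbb EN_y^2=O(\mathbb E\tau)$.

Take for $y$ the state of the last recorded play. It has an unfilled quota throughout, so no unrecorded play occurs there. Thus, on every path,

$$H_y(S_{\rm end})-H_y(S_{\rm start})=N_y-H_y\cdot\mathrm{div}_pn-U.$$

Hence $U\le O(1+\|\mathrm{div}_pn\|_\infty)+\sum_{y'\in\mathcal C}|N_{y'}|$. Take expectations. ∎

### C.2 Accuracy of the guess

Let $x(z)$ be the true mean of the features at $z$. The guess is **accurate** if Step 1 does not abstain, $\hat{\mathcal C}=\mathcal C$, and $\|\hat x(z)-x(z)\|_\infty\le\eta$ on $\mathcal Z_{\mathcal C}$.

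**Lemma C.2.** *For large $k$, the guess is accurate with probability at least $1-e^{-c\log^2k}$. An accurate guess satisfies $\hat g=g^*+O(\eta)$ and $\hat{\mathcal Y}=\mathcal Y^*$.*

*Proof.* The core is the only recurrent class of the uniform policy. So, except with probability $e^{-ck^2}$, the walk enters the core during the first half of Step 1 and plays each core pair at least $ck^2$ times during the second half.

By (R1) and Bernstein's inequality, the average of one feature over the first $j$ samples of a pair deviates by more than $\eta/2$ with probability at most $2e^{-cj\eta^2}$. Take a union bound over the pairs, the $O(k)$ features and $ck^2\le j\le k^2$. The total is $O(k^3)e^{-c\log^2k}$, and rounding adds an error of at most $\eta/2$.

For large $k$, $\eta$ is below every positive entry of $p$. Then $\hat p$ and $p$ have the same supports on the core, so Step 1 does not abstain. The remaining claims follow from Lemma 1(3), since $\eta=o(\epsilon)$ and $\epsilon\to0$. ∎

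### C.3 From rivals to confusing models

Suppose that the guess is accurate, and let $M'$ be a rival. For each $z\in\mathcal Z_{\mathcal C}$, replace its reward law $\nu'(z)$ by the law $\tilde\nu(z)$ that (R3) provides for $\nu(z)$ and $\nu'(z)$. Call the resulting model $\tilde M$, and put $D_z:=\mathrm{KL}_z(M\|\tilde M)$.

By (5), the additivity of $J$, (R3) and Lemma B.1,

$$J_{2\eta}(\hat x(z),M'(z))\ge(1-O(\rho))D_z-O(\rho),\tag{9}$$

uniformly over rivals.

**Lemma C.3.** *For large $k$, every rival whose $D_z$ are all finite satisfies both of the following.*

1. *We have $D_z>1/b$ for some $z\in\mathcal Z_{\mathcal C}$.*
2. *Either $D_z>1/b$ for some $z\in\mathcal Z^*$, or there is $M^\dagger\in\mathrm{Cnf}(M)$ with $g^*(M^\dagger)\ge g^*+\epsilon/2$ and $\mathrm{KL}_z(M\|M^\dagger)\le D_z$ on $\mathcal Z_{\mathcal C}$.*

*Proof.* Call $z$ **close** if $D_z\le1/b$. At a close pair, (R2), (R3) and Pinsker's inequality give $d_z(M,M')=O(\xi)$. For large $k$, the positive entries of $p(z)$ and $p'(z)$ are at least $\epsilon$, while $\xi=o(\epsilon)$. So these two laws have the same support.

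We may assume that all optimal pairs are close, since otherwise both claims hold. Each $Y\in\mathcal Y^*=\hat{\mathcal Y}$ is then a class of $M'$, with gain $g^*+O(\xi)$ by Lemma 1(3). Because $M'$ is a rival,

$$g^*(M')\ge g^*+\epsilon-O(\xi).\tag{10}$$

**STEP 1: The first claim.** If all core pairs were close, $\mathcal C$ would be closed in $M'$ and would contain its core. The two models would then have the same classes. Lemma 1(3) would give $g^*(M')=g^*+O(\xi)$, contradicting (10).

**STEP 2: Patching.** Let $M^\dagger$ equal $M$ on $\mathcal Z^*$ and $\tilde M$ elsewhere. It is admissible, has the states and transition supports of $M'$, and is at distance $O(\xi)\le\epsilon$ from $M'$. Since $M'\in\mathcal M_\epsilon$, it belongs to $\mathcal M$. Its divergences from $M$ are at most $D_z$. It remains to bound $g^\dagger:=g^*(M^\dagger)$ from below.

**STEP 3: The gain survives.** Suppose that $g^\dagger<g^*+\epsilon/2$, and let $h^\dagger$ be given by Lemma 1 for $M^\dagger$. On a class $Y\in\mathcal Y^*$,

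$$h^\dagger(s)-p(s,a)h^\dagger\ge r(s,a)-g^\dagger\ge\min r-g^*-1.$$

Sum this inequality in expectation along the chain on $Y$, until it hits any given state of $\mathcal S(Y)$. This bounds the oscillation of $h^\dagger$ on $\mathcal S(Y)$ by a constant that depends only on $M$.

For $z\in Y$, both $p(z)$ and $p'(z)$ are supported on $\mathcal S(Y)$, so $(p'(z)-p(z))h^\dagger=O(\xi)$. Outside $\mathcal Z^*$, the kernels of $M'$ and $M^\dagger$ agree. Their mean rewards differ by $O(\xi)$ everywhere. Therefore every pair of $M'$ satisfies

$$r'(s,a)+p'(s,a)h^\dagger-h^\dagger(s)\le g^\dagger+O(\xi).$$

Integrating over an optimal class of $M'$ gives $g^*(M')\le g^*+\epsilon/2+O(\xi)$. This contradicts (10) for large $k$. ∎

In a convex space, a confusing model with a margin is strictly easier to reject.

**Lemma C.4.** *Let $\mathcal M$ be convex and $K(M)<\infty$. Put $\lambda:=\epsilon/(4+4\,\mathrm{cost}(u))$. Every $M^\dagger\in\mathrm{Cnf}(M)$ with $g^*(M^\dagger)\ge g^*+\epsilon/2$ satisfies*

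$$\sum_z\mu^*(z)\mathrm{KL}_z(M\|M^\dagger)\ge1+\lambda.$$

*Proof.* The core of $M^\dagger$ is closed and contains the states of the optimal classes of $M$. Since $p\ll p^\dagger$ on $\mathcal Z_{\mathcal C}$, it contains $\mathcal C$.

In $M^\dagger$, mix the stationary law of an optimal class with a little of that of the uniform policy. This gives an invariant probability measure $w$ of $M^\dagger$, positive on $\mathcal Z_{\mathcal C}$, with $w\cdot r^\dagger\ge g^*+\epsilon/4$.

Define $M^\ddagger$ to equal $M^\dagger$ outside $\mathcal Z_{\mathcal C}$. For $z\in\mathcal Z_{\mathcal C}$, set

$$p^\ddagger(z):=\frac{w(z)p^\dagger(z)+\lambda u(z)p(z)}{w(z)+\lambda u(z)},\qquad
\nu^\ddagger(z):=\frac{w(z)\nu^\dagger(z)+\lambda u(z)\nu(z)}{w(z)+\lambda u(z)}.$$

This model is admissible and has the transition supports of $M^\dagger$, so it lies in $\mathcal M$. It equals $M$ on $\mathcal Z^*$. Since $w\le1\le u$ on $\mathcal Z_{\mathcal C}$, the convexity of KL gives

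$$\mathrm{KL}_z(M\|M^\ddagger)\le\mathrm{KL}_z(M\|M^\dagger)/(1+\lambda).$$

By construction, $w+\lambda u$ is invariant in $M^\ddagger$, and

$$(w+\lambda u)\cdot(r^\ddagger-g^*)\ge\epsilon/4-\lambda\,\mathrm{cost}(u)>0.$$

Thus $M^\ddagger$ is confusing. Its constraint in (3), applied to $\mu^*$, proves the claim. ∎

### C.4 The value of the plan

To each assertion of Theorem 6 we associate an invariant measure $\mu^0$ and its cost $\kappa_k$:

| Assertion | $\mu^0$ | $\kappa_k$ |
|---|---|---|
| 1 | $\mu^*+bv$ | $K(M)$ |
| 2 | $\mu^*/(1+\lambda)+bv$ | $K(M)/(1+\lambda)$ |
| 3 | $bu$ | $b\,\mathrm{cost}(u)$ |

These measures are used only in the analysis. In every case $\|\mu^0\|_1=O(b)$, and $\kappa_k$ is non-decreasing in $k$.

**Lemma C.5.** *For large $k$ and an accurate guess, (6) is feasible and its value is at most $(1+B\rho)\kappa_k+O(B\eta)$.*

*Proof.* Consider $\mu:=(1+B\rho)\mu^0+u/k$. It satisfies $\mu\ge1/k$ and $\|\mu\|_1=O(b)\le B$. It is invariant for $p$, so $\|\mathrm{div}_{\hat p}\mu\|_\infty\le B\eta$.

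Take a rival. If some $D_z$ is infinite, its constraint holds by (9). Otherwise, Lemmas C.3 and C.4 give $\sum_z\mu^0(z)D_z\ge1$ in each case of the table. Then (9) and $b=o(B)$ imply

$$\sum_z\mu(z)J_{2\eta}(\hat x(z),M'(z))\ge(1+B\rho)(1-O(b\rho))\ge1.$$

So $\mu$ is feasible. By Lemma C.2, its objective is $\mathrm{cost}(\mu)+O(B\eta)$, and $\mathrm{cost}(\mu)=(1+B\rho)\kappa_k+O(1/k)$. ∎

### C.5 Guarantees for one epoch

An epoch **succeeds** if it accepts with $\hat{\mathcal Y}=\mathcal Y^*$. It is **wrong** if it accepts with $\hat{\mathcal Y}\not\subseteq\mathcal Y^*$.

**Lemma C.6.** *For large $k$:*

1. *epoch $k$ is wrong with probability at most $e^{-k^3}$;*
2. *it succeeds with probability at least $1-e^{-c\log^2k}$;*
3. *the expected sum of the gaps over Steps 1–3 is at most $k^3\kappa_k+O((1+\kappa_k)k^2\log^3k)$.*

*Proof.* At the start of Step 3, draw for each pair $z$ an independent i.i.d. sequence of law $M(z)$, and use it to answer the recorded plays of $z$. This does not change the law of the process. Acceptance requires that, for every $z$, the first $n(z)$ terms have feature average within $2\eta$ of $\hat x(z)$.

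**(1)** For large $k$, we have $M\in\mathcal M_\epsilon$ and $\epsilon<\Delta_g$. If $\hat{\mathcal Y}\not\subseteq\mathcal Y^*$, the true model is therefore itself a rival. By independence, (4) and (6), the probability of acceptance given the guess is at most

$$\exp\Big(-\sum_zn(z)J_{2\eta}(\hat x(z),M(z))\Big)\le e^{-k^3}.$$

**(2)** After an accurate guess, (6) is feasible and all quotas get filled. Each quota is at least $k^2$. As in Lemma C.2, all recorded averages are within $\eta$ of $x(z)$ except with probability $e^{-c\log^2k}$. On that event, the epoch succeeds.

**(3)** Step 1 costs $O(k^2)$. By Lemmas C.1 and C.2, inaccurate guesses contribute a further $O(k^3Be^{-c\log^2k})=O(1)$.

After an accurate guess, the solution $\mu$ of (6) satisfies $\|\mathrm{div}_p\mu\|_\infty\le2B\eta$. Lemmas 1, C.2 and C.5 then give

$$\mu\cdot\Delta=\mathrm{cost}(\mu)+h\cdot\mathrm{div}_p\mu\le(1+B\rho)\kappa_k+O(B\eta).$$

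Recorded plays cost at most $k^3\mu\cdot\Delta+O(1)$. By Lemma C.1, unrecorded plays cost $O(k^3B\eta+\sqrt{k^3B})$ in expectation. Conclude with $B\eta\le B\rho\le\log^3(k)/k$. ∎

### C.6 Combining everything and proving Theorem 6

By Lemma 1, it suffices to bound the expected sum of the gaps. Gaps are non-negative, so we may count in full every epoch that starts by time $T$. By Lemma C.1, the finitely many epochs not covered by Lemma C.6 contribute $O(1)$.

**STEP 1: Exploitation.** If $Y\in\mathcal Y^*$, the policy $\pi_Y$ reaches $\mathcal S(Y)$ in bounded expected time and then plays only zero gaps. This costs $O(1)$ per epoch.

Any other $Y$ has, after epoch $k$, a score of at most

$$V_k:=\sum_{j\le k}(j^3-j)\mathbf 1\{\text{epoch }j\text{ is wrong}\}.$$

By Lemma C.6(1) and successive conditioning, $\mathbb Ee^{V_k}\le O(1)\prod_j(1+e^{-j})=O(1)$. So the expected total time spent exploiting such sets is at most $\sum_ke^{-k}\mathbb Ee^{V_k}=O(1)$.

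**STEP 2: The number of epochs.** Let $T$ be large and $k>k_T$. If all epochs $j$ with $\sqrt k\le j<k$ succeed, the score of an optimal class after epoch $k-1$ is at least

$$\sum_{\sqrt k\le j<k}(j^3-j)=\frac{k^4}4-\frac{k^3}2+O(k^2)\ge\frac{(k-1)^4}4+k\ge\log T+k.$$

Epoch $k-1$ then exploits for at least $T$ steps. By Lemma C.6(2), epoch $k$ therefore starts by time $T$ with probability at most $ke^{-c\log^2k}$.

Whether it starts by time $T$ is determined by the history at its start. Its conditional cost in Lemma C.6(3) is polynomial in $k$. Hence all epochs after $k_T$ together contribute $O(1)$.

**STEP 3: Summation.** We have $\sum_{k\le k_T}k^3=\log T+O(\log^{3/4}T)$. Since $\kappa_k$ is non-decreasing, Lemma C.6(3) yields

$$\mathrm{Reg}(T;M)\le\kappa_{k_T}\log T+O\big((1+\kappa_{k_T})\log^{3/4}(T)(\log\log T)^3\big).\tag{11}$$

Assertion 1 follows from $\kappa_{k_T}=K(M)$.

For assertion 2, $K(M)>0$ gives $\kappa_{k_T}\le K(M)-c\epsilon_{k_T}$. Since $\epsilon_{k_T}\ge(\log k_T)^{-1/3}$, the remainder in (11) is $o(\epsilon_{k_T}\log T)$. Since $\epsilon_{k_T}\ge f(T)^{-1/6}$ for large $T$, we also have $1/f(T)=o(\epsilon_{k_T})$. This proves the assertion.

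For assertion 3, $\kappa_{k_T}=O(\sqrt{f(T)})$. So (11) is $O(\sqrt{f(T)}\log T)$, which is eventually at most $f(T)\log T$. ∎
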